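# A Short Analysis of Asynchronous AdaGrad when Data is Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the regret bound of Duchi, Jordan, and McMahan for asynchronous AdaGrad with sparse data. We measure progress with the true sum of squared gradients, which only grows, and treat the stale value that a processor reads as an error in the gradient sum. The order of reads and writes then plays no part. Two numerical constants in the original statement are too small, as we show by example. Under the conditions that the original proof uses, we prove the bound that its argument yields. Under the stated hypotheses alone, we prove the same bound with one larger numerical constant, and with no lower bound on the initial regularization.

## 1 Introduction and problem setting

We consider the stochastic convex program

$$\operatorname*{minimize}_{x\in\mathcal X}\ f(x):=\mathbb E[F(x;\xi)],\qquad \xi\sim P,\tag{1}$$

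where $\mathcal X\subset\mathbb R^d$ and the samples $\xi\in\mathbb R^d$ are sparse. An oracle returns subgradients $g(x;\xi)\in\partial_xF(x;\xi)$ that inherit this sparsity:

$$g_j(x;\xi)=0\quad\text{whenever }\xi_j=0.\tag{2}$$

Linear prediction from word counts is a typical instance. When most features are rare, processors working on different samples seldom touch the same coordinate.

Building on Hogwild! [12], Duchi, Jordan, and McMahan [3] introduced AsyncAdaGrad, a lock-free form of AdaGrad [2, 9]. Their main result [3, Theorem 5] bounds its regret and shows that it keeps the minimax rate when the data is sparse enough. Their proof builds a potential from the regularizers that the processors read. These need not increase with time, so the proof tracks two orderings of the updates for each coordinate and twice rearranges a sum by a permutation [3, Lemmas 10 and 11]. A further concentration argument weakens the requirement on the initial regularizer.

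We know of no other proof of that theorem. Mania et al. [8] simplified the analysis of Hogwild! and listed the extension of their method to AdaGrad-type schemes as an open problem. The analyses in [10, 6, 15] concern other algorithms, whose stepsizes depend on the delays. Hsieh et al. [5] handle non-monotone feedback by reordering time, and Gratton and Toint [4] treat smooth nonconvex problems.

Two works are closest to ours in technique. Joulani et al. [7] analyze asynchronous methods as dual averaging with a perturbed state. In the serial setting, Orabona and Pál [13] dispense with the initial regularizer by passing to one that already contains the current gradient, and they pay for the change with the diameter of the domain.

We apply this last idea to the whole window of delayed gradients, in Nesterov's potential argument [11]. The result is a scalar inequality whose denominators are the true AdaGrad sums. The original orderings, permutations, and concentration argument are then unnecessary. Section 2 states the theorem and explains the corrected constants, and Appendix A proves it. Appendix B contains the counterexamples, which the proof does not use.

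**Notation** Gradients with time index $t\le0$ are zero. We write $\mathbf 1\{\cdot\}$ for an indicator, and $a_T\sim b_T$ when $a_T/b_T\to1$. Sums over $t$ run from $1$ to $T$.

## 2 Asynchronous AdaGrad with sparsity

### 2.1 Algorithm and assumptions

Throughout, $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d\subset[-R_\infty,R_\infty]^d$ is a product of closed intervals, and $\eta,\delta>0$. The processors share vectors $z$ and $S$, initially $z_j=0$ and $S_j=\delta^2$. Each one repeats three steps without waiting for the others:

1. Read $S$ and $z$, and let $x$ minimize $\sum_j\big(z_jx_j+\sqrt{S_j}\,x_j^2/(2\eta)\big)$ over $\mathcal X$.
2. Draw $\xi\sim P$ and compute $g=g(x;\xi)$.
3. For each $j$ with $g_j\neq0$, add $g_j^2$ to $S_j$ and $g_j$ to $z_j$.

As in [3], iterations are numbered in the order in which they finish step 1. Iteration $t$ reads $S(t),z(t)$ and produces $x(t),\xi^t,g(t)$. Let $\mathcal F_{t-1}$ be generated by the first $t-1$ samples and the reads of the first $t$ iterations. The sample $\xi^t$ is fresh, that is, independent of $\mathcal F_{t-1}$.

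The next two assumptions are the stated hypotheses of [3, Theorem 5], where they are called A and C. That theorem also requires $\delta^2\ge mM_j^2$.

**Assumption A.** *For an integer $m\ge1$, each of $S_j(t)$ and $z_j(t)$ contains the updates of all iterations $s<t-m$ and of some subset of the iterations $t-m,\dots,t-1$. Moreover, $P(\xi_j\ne0)\le p_j$ for each $j$.*

The subsets may differ between coordinates and between $S$ and $z$, and they may depend on earlier samples.

**Assumption B.** *For all $x\in\mathcal X$ and all $j$, $\mathbb E[g_j(x;\xi)^2\mid\xi_j\ne0]\le M_j^2$.*

The proof in [3] uses two further conditions. Let $N_j(t)$ count the iterations $s<t$ with $\xi_j^s\neq0$ whose updates are missing from $z_j(t)$.

**Assumption C.** *For all $j$ and $t$, $|g_j(t)|\le M_j$ and $\mathbb E[N_j(t)\mid g_j(t),S_j(t)]\le p_jm$.*

The first condition enters [3] at inequality (23) and in Appendix C.3. The second is the independence step after inequality (27) there. It holds if the schedule is fixed in advance and a missed sample has no influence on anything that iteration $t$ reads. We use Assumption C only for the sharper of our two constants.

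### 2.2 Convergence guarantees

**Theorem 1.** *Let Assumptions A and B hold and let $x^*\in\mathcal X$. Then*

$$\begin{aligned}&\sum_{t}\mathbb E\big[F(x(t);\xi^t)-F(x^*;\xi^t)\big]\\&\quad\le\sum_{j=1}^d\min\Bigg\{\frac{R_\infty^2}{\eta}\,\mathbb E\bigg[\Big(\delta^2+\sum_t g_j(t)^2\Big)^{\frac12}\bigg]+\eta\,\kappa_j\,\mathbb E\bigg[\Big(\sum_t g_j(t)^2\Big)^{\frac12}\bigg],\ 2M_jR_\infty p_jT\Bigg\},\end{aligned}\tag{3}$$

*where one may take*

*(a) $\kappa_j=3+4p_jm$, for every $\delta>0$;*

*(b) $\kappa_j=1+2p_jm$, if Assumption C holds and $\delta^2\ge mM_j^2$ for all $j$.*

The proof is in Appendix A. It bounds the linearized regret, so it also covers the online setting of [3], in which an adversary picks the loss before each sample is drawn.

**Corollary 2.** *Let Assumptions A and B hold, and take $\eta=R_\infty$ and $0<\delta\le\min_jM_j$. Then $\widehat x(T)=\frac1T\sum_tx(t)$ satisfies*

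$$\mathbb E[f(\widehat x(T))]-f(x^*)\le R_\infty\sum_{j=1}^d(5+4p_jm)\,M_j\min\Big\{\sqrt{p_j/T},\ p_j\Big\}.$$

Indeed, by Jensen's inequality the left side is at most $1/T$ times that of (3). If $p_jT<1$, use the second entry of the minimum in (3). Otherwise the two expectations in the first entry are at most $M_j\sqrt{2p_jT}$ and $M_j\sqrt{p_jT}$.

When $\mathcal X=[-R_\infty,R_\infty]^d$ and $p_jm=O(1)$, this matches the minimax lower bound [3, Proposition 1] up to a numerical factor. The condition $p_j\gtrsim(\log T)/T$ used for this purpose in [3] is not needed.

### 2.3 Lower bounds on the constants

The statement of [3, Theorem 5] has $\kappa_j=1+p_jm$ and second entry $M_jR_\infty p_jT$. Its proof, however, ends with $1+2p_jm$. Its inequality (20) also bounds $|x_j(t)-x_j^*|$ by $R_\infty$, where the hypotheses give $2R_\infty$. Part (b) is the original theorem with these two slips corrected and the conditions of its proof made explicit. The printed statement cannot be recovered by a better argument.

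**Proposition 3.** *The following hold even when $|g_j(t)|\le M_j$ and $\delta^2\ge mM_j^2$.*

1. *In part (b), the factor $2$ in $2M_jR_\infty p_jT$ cannot be replaced by a smaller constant.*
2. *Part (b) is false with $\kappa_j=1+p_jm$.*
3. *In the online setting with $p_j=1$, part (b) is false with any $\kappa_j<1+2m$.*
4. *Without the second condition of Assumption C, the bound (3) is false with $\kappa_j=1+Cp_jm$, for every constant $C$.*

The last item shows that some loss in passing from (b) to (a) is unavoidable. We do not claim that $3+4p_jm$ is the best constant there.

## A Proof of Theorem 1

We use two lemmas, proved in Sections A.1 and A.2. The first is deterministic. It allows the scales $G_t$ in the bound to differ from the scales $\widehat G_t$ that the algorithm used.

**Lemma 4.** *Let $g_t,\widehat z_t\in\mathbb R$ and $\widehat G_t>0$, and set $z_t=\sum_{s\le t}g_s$. Let $x_t$ minimize $\widehat z_tx+\widehat G_tx^2/(2\eta)$ over a closed interval $J$. For any $u\in J$ and any $0<G_0\le\dots\le G_T$,*

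$$\sum_tg_t(x_t-u)\le\frac{G_Tu^2}{2\eta}+\sum_t\frac{|g_t|}{G_t}\Big(\frac\eta2|g_t|+\eta\,|z_{t-1}-\widehat z_t|+|x_t|\,|G_t-\widehat G_t|\Big).$$

The second lemma brings in sparsity.

**Lemma 5.** *Let $I_t\in\{0,1\}$, $U_t$, and $a_t$ be square-integrable and adapted to $(\mathcal F_t)$, with $\mathbb E[I_t\mid\mathcal F_{t-1}]\le p$. Suppose that $U_t$ is nondecreasing and $a_t=I_ta_t$. Set $U_t=U_0$ and $a_t=0$ for $t\le0$. Then*

$$\mathbb E\sum_tI_t\,(U_t-U_{t-m-1})\le(1+pm)\,\mathbb E[U_T-U_0],\tag{4}$$

$$\mathbb E\sum_ta_t\sum_{s=t-m}^{t-1}a_s\le(pm+\sqrt{pm})\ \mathbb E\sum_ta_t^2.\tag{5}$$

**Reduction to one coordinate** By convexity, the left side of (3) is at most $\sum_j\mathbb E\sum_tg_j(t)(x_j(t)-x_j^*)$. It suffices to bound the $j$th term by each entry of the $j$th minimum. Fix $j$ and drop it from the notation, writing $g_t=g_j(t)$, $x_t=x_j(t)$, $u=x_j^*$, and $R=R_\infty$. The second entry follows from $|x_t-u|\le2R$ and $\mathbb E|g_t|\le pM$.

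For the first entry, let $\widehat z_t=z_j(t)$ and $\widehat G_t=\sqrt{S_j(t)}$, and define

$$I_t=\mathbf 1\{\xi_j^t\ne0\},\qquad V_t=\Big(\sum_{s\le t}g_s^2\Big)^{\frac12},\qquad G_t=\sqrt{\delta^2+V_t^2},\qquad D_t=G_t-G_{t-m-1}.$$

Summing $g_t^2=G_t^2-G_{t-1}^2\le2G_t(G_t-G_{t-1})$ after dividing by $G_t$ gives the familiar estimate [1]

$$\sum_t\frac{g_t^2}{G_t}\le2(G_T-\delta)\le2V_T.\tag{6}$$

**A pathwise bound** Let $B_t\subset\{t-m,\dots,t-1\}$ index the updates missing from $\widehat z_t$. By Assumption A, $|z_{t-1}-\widehat z_t|\le\sum_{s\in B_t}|g_s|$ and $G_{t-m-1}\le\widehat G_t\le G_{t-1}$. The latter and $g_t=I_tg_t$ give

$$|g_t|\,|x_t|\,|G_t-\widehat G_t|\le R|g_t|D_t\le\frac{R^2g_t^2}{4\eta}+\eta I_tD_t^2.$$

We insert these bounds in Lemma 4. By (6), the terms $R^2g_t^2/(4\eta G_t)$ sum to at most $R^2G_T/(2\eta)$, so

$$\sum_tg_t(x_t-u)\le\frac{R^2}{\eta}G_T+\eta\sum_tr_t,\qquad r_t:=\frac1{G_t}\Big(\frac{g_t^2}2+|g_t|\sum_{s\in B_t}|g_s|+I_tD_t^2\Big).\tag{7}$$

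It remains to show that $\mathbb E\sum_tr_t\le\kappa\,\mathbb E[V_T]$.

**Taking expectations** Put $a_t=|g_t|/\sqrt{G_t}$. Since $G_t$ is nondecreasing and $D_t\le G_t$,

$$r_t\le\frac{a_t^2}2+a_t\sum_{s=t-m}^{t-1}a_s+I_t\,(G_t-G_{t-m-1}).$$

Apply (5) to the second term and (4) to the third. By (6), $\sum_ta_t^2\le2V_T$ and $G_T-G_0\le V_T$. Hence

$$\mathbb E\sum_tr_t\le\big(1+2(pm+\sqrt{pm})+(1+pm)\big)\,\mathbb E[V_T]\le(3+4pm)\,\mathbb E[V_T].$$

This proves part (a). For part (b) only this last step changes; see Section A.3. □

### A.1 Proof of Lemma 4

For $G>0$, let $\phi(z,G)=\min_{x\in J}\{zx+Gx^2/(2\eta)\}$. The minimizer $y(z,G)$ is the projection of $-\eta z/G$ onto $J$. The function $\phi$ is nondecreasing in $G$, and $\partial\phi/\partial z=y$.

We first derive a stability estimate of a standard kind (cf. [14, Lemma A.2]). The optimality conditions for $x_t$ and $y=y(z,G)$ give

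$$(\eta\widehat z_t+\widehat G_tx_t)(y-x_t)\ge0\quad\text{and}\quad(\eta z+Gy)(x_t-y)\ge0.$$

Their sum is $G(x_t-y)^2\le\big(\eta(z-\widehat z_t)+(G-\widehat G_t)x_t\big)(x_t-y)$. Therefore

$$G\,|x_t-y(z,G)|\le\eta\,|z-\widehat z_t|+|x_t|\,|G-\widehat G_t|.\tag{8}$$

Using $\phi(z_{t-1},G_{t-1})\le\phi(z_{t-1},G_t)$ and then (8), we obtain

$$\begin{aligned}g_tx_t-\phi(z_t,G_t)+\phi(z_{t-1},G_{t-1})&\le g_t\int_0^1\big(x_t-y(z_{t-1}+\theta g_t,G_t)\big)\,d\theta\\&\le\frac{|g_t|}{G_t}\Big(\frac\eta2|g_t|+\eta\,|z_{t-1}-\widehat z_t|+|x_t|\,|G_t-\widehat G_t|\Big).\end{aligned}$$

Now sum over $t$, and use $\phi(0,G_0)\ge0$ and $\phi(z_T,G_T)\le z_Tu+G_Tu^2/(2\eta)$. □

The choice $G_t=\widehat G_t=1$ also gives the bound for asynchronous dual averaging [3, Theorem 3] with its stated constants. One needs only that $\mathbb E|g_j(s)g_j(t)|\le p_j^2M_j^2$ for $s<t$, which follows by conditioning on $\mathcal F_{t-1}$.

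### A.2 Proof of Lemma 5

The sum in (4) equals $\sum_{s=1}^T(U_s-U_{s-1})\sum_{t=s}^{\min\{s+m,T\}}I_t$. Given $\mathcal F_s$, the inner sum has mean at most $1+pm$. This proves (4).

For (5), write $\|v\|^2=\mathbb E\sum_tv_t^2$ and $(Kv)_t=\sum_{s=t-m}^{t-1}v_s$, and let $\mu_t=\mathbb E[a_t\mid\mathcal F_{t-1}]$. Since $a_t=I_ta_t$, the Cauchy–Schwarz inequality gives $\|\mu\|\le\sqrt p\,\|a\|$. The triangle inequality gives $\|K\mu\|\le m\|\mu\|$. The martingale differences $a_t-\mu_t$ are orthogonal, so $\|K(a-\mu)\|\le\sqrt m\,\|a-\mu\|\le\sqrt m\,\|a\|$. As $(Ka)_t$ is $\mathcal F_{t-1}$-measurable,

$$\mathbb E\sum_ta_t(Ka)_t=\mathbb E\sum_t\mu_t(Ka)_t\le\|\mu\|\,\|Ka\|\le\sqrt p\,\big(m\sqrt p+\sqrt m\big)\|a\|^2.\qquad\square$$

### A.3 The sharper constant (proof of part (b))

Fix $t$, and let $H=G_{t-m-1}$, $W=\sum_{s=t-m}^tg_s^2$, and $N_t=\sum_{s\in B_t}I_s$. As in [3], we use $2|g_tg_s|\le I_sg_t^2+I_tg_s^2$. In (7) this gives

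$$r_t\le N_t\,\frac{g_t^2}{2G_t}+I_t\,\frac{W/2+D_t^2}{G_t}.\tag{9}$$

For the first term, $\delta^2\ge mM^2$ implies $V_{t-1}\le H\le\widehat G_t\le G_{t-1}$. Hence

$$\frac{g_t^2}{2G_t}\le\frac{g_t^2}{2(\widehat G_t^2+g_t^2)^{1/2}}\le V_t-V_{t-1}.$$

The middle expression is a function of $(g_t,\widehat G_t)$. By Assumption C, the first terms of (9) thus have total expectation at most $pm\,\mathbb E[V_T]$.

For the second term, $D_t=W/(G_t+H)\le W/(2H)$. Also $W\le(m+1)M^2\le2\delta^2$, so $(V_t+V_{t-m-1})^2\le4V_{t-m-1}^2+2W\le4H^2$. Since $W=V_t^2-V_{t-m-1}^2$, these two facts give

$$\frac{W/2+D_t^2}{G_t}\le\frac W{2H}\cdot\frac{H+D_t}{G_t}=\frac W{2H}\le V_t-V_{t-m-1}.$$

By (4), the second terms of (9) have total expectation at most $(1+pm)\,\mathbb E[V_T]$. Thus $\mathbb E\sum_tr_t\le(1+2pm)\,\mathbb E[V_T]$. □

## B Proof of Proposition 3

In the first three examples, $d=1$, $\xi\equiv1$, $p=M=1$, and $\delta^2=m$, so Assumptions B and C hold. Each iteration sees the same updates in $S$ as in $z$, and the oracle returns $+1$ at a kink.

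**Item 1** Let $F(x;\xi)=|x-1|$ on $[-1,1]$, with $x^*=1$, $T=m+3$, and $\eta=\sqrt{m+T}$. Then $x_t=-\operatorname{sign}(\widehat z_t)$.

Iteration 1 has $x=0$, loss $1$, and gradient $-1$. Iterations 2 and 3 see only the first update, so each has $x=1$, loss $0$, and gradient $+1$. The last $m$ iterations see only the first three updates, so each has $x=-1$ and loss $2$. The ratio of the regret to $MR_\infty pT$ is $(2m+1)/(m+3)$, which tends to $2$ as $m\to\infty$.

**Item 2** Let $F(x;\xi)=|x|$ on $[-1,1]$, with $x^*=0$ and $\eta=1$. The first $m$ iterations see no updates, so their gradients sum to $m$. Divide the later iterations into phases of length $2m$. The $i$th iteration of a phase sees all updates from before the phase, and the first $\max\{i-m-1,0\}$ updates of the phase. Assumption A holds.

A phase that starts from $z=m$ reads the value $m$ a total of $m+1$ times, and then reads $m-1,\dots,1$. All its gradients equal $-1$, so it ends at $z=-m$, and the next phase is its mirror image. The mean of $|\widehat z_t|$ over a phase is therefore $(3m+1)/4$.

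Since $\widehat G_t\sim\sqrt t$, the loss is $|\widehat z_t|/\widehat G_t$ for large $t$, and the regret is asymptotic to $\frac{3m+1}2\sqrt T$. With $\kappa=1+m$, the first entry in (3) is asymptotic to $(m+2)\sqrt T$. This is smaller when $m\ge4$.

**Item 3** Take linear losses $g_tx$ on $[-R,R]$, with $x^*=0$ and $\eta=1$. Let the $g_t$ form alternating blocks of $+1$ and $-1$, each of length $L\ge m$, and let $\widehat z_t=z_{t-m-1}$.

Over any period after the first, $-\sum g_tz_{t-1}=\frac12\sum g_t^2=L$, and $\sum g_tg_{t-i}=2L-4i$ for $1\le i\le m$. So $-g_t\widehat z_t$ has mean $\frac12+m-m(m+1)/L$ over a period. The constraint is inactive for large $t$, and the regret is asymptotic to

$$\Big(1+2m-\frac{2m(m+1)}L\Big)\sqrt T.$$

The first entry in (3) is asymptotic to $(R^2+\kappa)\sqrt T$. It suffices to take $L$ large and $R$ small.

**Item 4** Let $d=2$ and $m=1$. Let $\xi=(1,1)$ with probability $p\in(0,1)$, and $\xi=0$ otherwise. With $\epsilon=\sqrt p$, set

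$$F(x;\xi)=\xi_1\max\{\epsilon|x_1+x_2|,\ |x_1-x_2|\},\qquad\mathcal X=[-\epsilon,\epsilon]^2.$$

Take $x^*=0$, $\eta=M_j=1$, and $\delta=2/\epsilon$. At the origin the oracle returns $\xi_1\epsilon(1,1)$. We will have $|z_j|\le2$ throughout, so the constraint has no effect.

An *excursion* starts when a nonzero sample is drawn at $z=0$. That iteration has loss $0$ and gradient $\epsilon(1,1)$. We let the very next iteration miss this update in coordinate 2 only. All other reads are up to date, and they have $S_1=S_2$. Write $\alpha=1/\sqrt{S_1(t)}$ at each step. The remaining nonzero steps of the excursion are as follows.

- If the very next sample is zero, there is one step, with loss $2\epsilon^2\alpha$ and gradient $-\epsilon(1,1)$.
- Otherwise there are three steps, at $x=-\alpha(\epsilon,0)$, $-\alpha(\epsilon-1,\epsilon+1)$, and $-\alpha(\epsilon,\epsilon)$. Their losses are $\epsilon\alpha$, $2\alpha$, and $2\epsilon^2\alpha$. Their gradients are $(-1,1)$, $(1,-1)$, and $-\epsilon(1,1)$.

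In both cases $z$ returns to $0$. The types of the excursions are i.i.d., and so are the times between returns, which have finite mean. On average, an excursion adds $2\epsilon^2+2p=4p$ to each $S_j$, and its losses divided by $\alpha$ sum to $4p+p\epsilon$.

By the strong law of large numbers and partial summation, after $n$ excursions we almost surely have $S_j\sim4pn$ and regret asymptotic to $2(1+\epsilon/4)\sqrt{4pn}$. Hence there is a constant $v>0$ such that, almost surely,

$$\Big(\frac1T\sum_tg_j(t)^2\Big)^{\frac12}\to v\qquad\text{and}\qquad\frac1{\sqrt T}\sum_tF(x(t);\xi^t)\to2v\Big(1+\frac{\sqrt p}4\Big).$$

Apply bounded convergence to the first limit and Fatou's lemma to the second. Then (3) with $\kappa_j=1+Cp$ would give $1+\sqrt p/4\le p+1+Cp$, which fails for small $p$. □
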